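\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hV}{\widehat V}
\newcommand{\hW}{\widehat W}
\newcommand{\hD}{\widehat D}
\newcommand{\HH}{\mathrm H}
\newcommand{\ii}{\mathrm i}
\newcommand{\nc}[1]{\|#1\|_{\mathrm c}}
\newcommand{\nr}[1]{\|#1\|_{\mathrm r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Optimal Attraction Radius for Iterative Refinement of\\ Non-Hermitian Eigendecompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in exact arithmetic, how large the residual of a non-Hermitian eigendecomposition may be for inverse-free refinement to be guaranteed to succeed. Let $Y$ be the residual expressed in the approximate eigenbasis, and let $\gamma$ be the separation of the approximate eigenvalues. Terao proved a second-order estimate for one step of his $W$-method. We show that the method converges quadratically in an explicit region that depends neither on the dimension nor on the norm of the matrix, but that it can fail with $\|Y\|_2<0.42\gamma$. We then add a continuation term. Given bounds $\|Y\|_2\le(1-\tau)\gamma/2$ with $\tau>0$ and $\delta<1$ for the biorthogonality error, the resulting iteration always converges, and its quadratic phase begins after $\mathcal O(\log\frac2\tau+\log\frac2{1-\delta})$ matrix multiplications, with an absolute implied constant. The radius $\gamma/2$ cannot be enlarged. A block version reaches the same radius for clusters of any size and shape, with $\gamma$ the distance between clusters. It converges to a block diagonalization, allows multiple and defective eigenvalues, and uses $\mathcal O(\tau^{-4})$ continuation steps. The absolute constants are not optimized.
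\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that approximate right eigenvectors $\hV$, left eigenvectors $\hW$ and eigenvalues $\hD=\diag(d_1,\dots,d_n)$ of $A\in\mathbb C^{n\times n}$ are available. Iterative refinement tries to improve all of them together by a few matrix multiplications. This paper asks how accurate the input has to be. We measure its accuracy by
\[
Y=\hV^{-1}A\hV-\hD,\qquad \Delta=\hW^{\HH}\hV-I,\qquad G=\hW^{\HH}(A\hV-\hV\hD)=(I+\Delta)Y,
\]
and compare $Y$ and $G$ with $\gamma=\min_{i\ne j}|d_i-d_j|$. Classical perturbation theory shows that the eigenvalues of $A$ are simple when $\|Y\|_2<\gamma/2$ \cite{kato}, while $A$ may be defective when $\|Y\|_2=\gamma/2$. The question is whether a refinement can cover this whole range with a number of matrix products that does not grow with $n$.

Newton corrections for individual eigenpairs are classical \cite{dmw}. Hager \cite{hager} refined a complete diagonalization, and Ghosh, Hager and Sarmah \cite{ghs} extended his algorithm to block diagonalization. They proved local quadratic convergence, as well as convergence for separated eigenvalues and relatively small off-diagonal entries. Van der Hoeven and Mourrain \cite{hm} combined a Newton iteration with clustering in order to certify eigenpairs. For real symmetric matrices, Ogita and Aishima \cite{oa1,oa2} developed a refinement that rests on matrix multiplication.

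Two works are closest to ours. Terao \cite{terao} formulated the inverse-free \emph{$W$-method} for non-Hermitian matrices. His main theorem treats one step for simple eigenvalues: under a separation condition, and if $\|\Delta\|_2=\mathcal O(\|Y\|_F)$, the new residual and biorthogonality error are $\mathcal O(\|Y\|_F^2)$. He leaves open both the attraction region and the convergence theory for clusters. Earlier, Khouja, Mourrain and Yakoubsohn \cite{kmy} studied an iteration that differs from the $W$-method only in using the old eigenvalues in its denominators. They proved quadratic convergence under a condition that requires
\[
\|G\|_\infty\le0.066\,\gamma^2/\|\hD\|_2,\qquad \|\Delta\|_\infty\le0.033\,\gamma^2/\|\hD\|_2^2 .
\]

Explicit regions are also known for other iterations. The fixed-point method of Kenmoe, Kriemann, Smerlak and Zadorin \cite{ipt} converges linearly if $\|Y\|_2\|\Gamma\|_2<3-2\sqrt2$, where $\Gamma$ is the matrix of inverse gaps. This radius is less than $0.172\gamma$, and it shrinks with $n$ when the $d_i$ fill a planar grid. Begovi\'c Kova\v c, Milolo\v za Pandur and Perkovi\'c \cite{bmp} recently proved quadratic convergence of a nonsymmetric Jacobi method when the off-diagonal entries are at most $1/(80(n-1))$ times the separation of the diagonal. None of these conditions covers the ball $\|Y\|_2<\gamma/2$.

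Three obstacles have to be overcome. Entrywise estimates lose a factor depending on $n$ when they are converted to the spectral norm. Near the boundary of the ball, eigenvalues can almost collide while their eigenvectors become ill conditioned. Finally, a cluster in the complex plane can have an arbitrarily long boundary, so the usual contour estimate for its spectral projection is not uniform. We deal with these in turn and obtain the following results, all in exact arithmetic.
\begin{itemize}
\item The unmodified $W$-method converges quadratically if $\|G\|_2\le\gamma/24$ and $\|\Delta\|_2\le1/8$. There are similar regions for clusters and in other norms. The one in the $\infty$-norm contains the region of \cite{kmy} and has no dependence on $\|\hD\|_2$ (Theorem~\ref{thm:plain}).
\item The unmodified method does not reach the radius $\gamma/2$. It can fail with $\Delta=0$ and $\|Y\|_2<0.42\gamma$ (Proposition~\ref{prop:limits}).
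\item Given bounds $\|Y\|_2\le(1-\tau)\gamma/2$ and $\|\Delta\|_2\le\delta$ with $\tau>0$ and $\delta<1$, the $W$-method with continuation converges. It reaches accuracy $\varepsilon$ after
\[
\mathcal O\Bigl(\log\frac2\tau+\log\frac2{1-\delta}+\log\log\frac1\varepsilon\Bigr)
\]
matrix multiplications, with an absolute implied constant. This is the main result (Theorem~\ref{thm:main}).
\item For an arbitrary partition into clusters at mutual distance $\gamma$, the block form of the iteration converges to a block diagonalization under the same two bounds. It needs $\mathcal O(\tau^{-4})$ continuation steps, and nothing is assumed about the eigenvalues within a cluster (Theorem~\ref{thm:cluster}).
\end{itemize}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:plain} studies the unmodified method. Sections~\ref{sec:simple} and~\ref{sec:cluster} establish the optimal radius for simple and for clustered eigenvalues. Section~\ref{sec:impl} comments on implementation, and Section~\ref{sec:conclusion} lists what remains open.

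\section{Problem setting and notation}\label{sec:notation}

Fix a partition of $\{1,\dots,n\}$ into at least two sets $J$, called clusters. In the \emph{simple case} all clusters are singletons. Blocks always refer to this partition, and $\Pi X$ is the block diagonal part of $X$. A \emph{sign matrix} $\Sigma$ is a diagonal matrix with entries $\pm1$ that are constant on each cluster. The average of $\Sigma X\Sigma$ over all sign matrices is $\Pi X$. Hence $\Pi$ does not increase the spectral, Frobenius or $\infty$-norm.

A \emph{triple} $T=(\hV,\hW,\hD)$ consists of $n\times n$ matrices with $\hD$ block diagonal. We put
\begin{equation}\label{eq:data}
R:=A\hV-\hV\hD,\qquad \Delta:=\hW^{\HH}\hV-I,\qquad G:=\hW^{\HH}R,\qquad Y:=\hV^{-1}R,
\end{equation}
the last when $\hV$ is invertible, which is the case if $\|\Delta\|_2<1$. In \cite{terao}, the driving matrix $G$ is written $Y_W$, and $Y$ is written $Y_\star$.

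In an \emph{input triple}, $\hD=\diag(d_1,\dots,d_n)$ is diagonal and
\[
\gamma:=\min\{|d_i-d_j|:\ i\text{ and }j\text{ lie in different clusters}\}>0 .
\]
The open sets $\Omega_J:=\bigcup_{j\in J}\{z:|z-d_j|<\gamma/2\}$ are then pairwise disjoint. If $\|Y\|_2<\gamma/2$, a Neumann series shows that their union contains the spectrum of $A$. A \emph{decomposition} of $A$ is a pair $(V,\Lambda)$ with $V$ invertible, $\Lambda$ block diagonal and $AV=V\Lambda$. It is \emph{matched} if the spectrum of each block $\Lambda_J$ lies in $\Omega_J$. We say that triples converge to $(V,\Lambda)$ if $(\hV,\hW^{\HH},\hD)\to(V,V^{-1},\Lambda)$.

The $W$-method repeats Algorithm~\ref{alg:step}. A step is defined when the equation in line~3 has a unique solution. In the simple case this solution is $e_{ij}=g_{ij}/(\widetilde d_j-\widetilde d_i)$ for $i\ne j$, and the step is the simple-eigenvalue branch of \cite[Algorithm~2]{terao}.

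\begin{algorithm}[ht]
\caption{One $W$-step for the matrix $A$}\label{alg:step}
\begin{algorithmic}[1]
\Require $A$ and a triple $(\hV,\hW,\hD)$
\State Compute $R$, $\Delta$ and $G$ from \eqref{eq:data}
\State $\widetilde D\gets\hD+\Pi G$
\State Solve $E\widetilde D-\widetilde DE=G-\Pi G$ subject to $\Pi E=0$
\State $\widetilde V\gets\hV(I+E)$ and $\widetilde W^{\HH}\gets(I-\Delta-E)\hW^{\HH}$
\State \Return $(\widetilde V,\widetilde W,\widetilde D)$
\end{algorithmic}
\end{algorithm}

A constant is \emph{absolute} if it depends on none of $n$, $A$, the triple and the partition. The constants implied by $\mathcal O$ in our results are absolute.

\section{Attraction region of the $W$-method}\label{sec:plain}

The partition is arbitrary in this section.

\subsection{Exact update for the driving matrix}

The analysis follows $G$ and $\Delta$, because their updates do not involve the size of $A$. Identity \eqref{eq:Delta} below is from \cite{terao}.

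\begin{proposition}[Exact update formulas]\label{prop:update}
\emph{Setup.} Suppose that a $W$-step is defined, and let $\widetilde G$ and $\widetilde\Delta$ belong to its output.

\emph{Claim.}
\begin{align}
\widetilde G&=(I-\Delta-E)\bigl\{(G-\Pi G)E-\Delta G-\Delta(\Pi G)E\bigr\},\label{eq:G}\\
\widetilde\Delta&=-E^2-(\Delta+E)\Delta(I+E).\label{eq:Delta}
\end{align}
\end{proposition}

\begin{proof}
Lines 2 and 3 give $\hD(I+E)-(I+E)\widetilde D=-G-(\Pi G)E$. Since $A\hV=\hV\hD+R$,
\[
\hW^{\HH}(A\widetilde V-\widetilde V\widetilde D)=G(I+E)-(I+\Delta)\bigl(G+(\Pi G)E\bigr).
\]
The right side equals the expression in braces, which proves \eqref{eq:G}. For \eqref{eq:Delta}, expand $I+\widetilde\Delta=(I-\Delta-E)(I+\Delta)(I+E)$.
\end{proof}

\subsection{A convergence criterion in a pair of norms}

We measure corrections and residuals in different norms, as is done in the similarity method of Friedrichs \cite{friedrichs}. A pair of norms $(\nc\cdot,\nr\cdot)$ on $\mathbb C^{n\times n}$ is \emph{admissible} if, for all $X$ and $Z$,
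\[
\nc{XZ}\le\nc X\nc Z,\qquad \max\{\nr{XZ},\nr{ZX}\}\le\nc X\nr Z,\qquad \nr{\Pi Z}\le\nr Z .
\]
The separation of a block diagonal matrix $B$ in such a pair is
\[
\sigma(B):=\inf\bigl\{\nr Z/\nc E:\ E\ne0,\ \Pi E=0,\ EB-BE=Z-\Pi Z\bigr\}.
\]
If $\sigma(B)>0$, the map $E\mapsto EB-BE$ is injective on $\ker\Pi$, and hence bijective there. If $B'$ is also block diagonal, then
\begin{equation}\label{eq:seppert}
\sigma(B+B')\ge\sigma(B)-2\nr{B'} .
\end{equation}
Indeed, if $(E,Z)$ satisfies the constraints for $B+B'$, then $(E,\,Z-EB'+B'E)$ satisfies them for $B$.

The error of a triple relative to a decomposition $(V,\Lambda)$ of $A$ is
\begin{equation}\label{eq:err}
\err(T):=\max\bigl\{\nc{V^{-1}\hV-I},\ \nc{\hV^{-1}V-I},\ \nc\Delta,\ \nr G,\ \nr{\hD-\Lambda}\bigr\}.
\end{equation}
It also controls the left vectors, since $\hW^{\HH}V=(I+\Delta)\hV^{-1}V$. We write $\err_2$ for the error in the pair $(\|\cdot\|_2,\|\cdot\|_2/\gamma)$.

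\begin{proposition}[Convergence criterion]\label{prop:criterion}
\emph{Setup.} In an admissible pair, let a triple $T_0$ satisfy $\sigma(\hD)\ge1$ and $\max\{\nr G,\nc\Delta\}\le\alpha\le1/8$.

\emph{Claim.} All iterates $T_k$ of the $W$-method are defined. They converge to a decomposition of $A$, relative to which $\err(T_k)\le(7\alpha)^{2^k}$ for every $k\ge0$.
\end{proposition}

\begin{proof}
Put $\alpha_k=(7\alpha)^{2^k}/7$, so that $\alpha_{k+1}=7\alpha_k^2$ and $\alpha_k\le1/8$. Put $\sigma_0=1$ and $\sigma_{k+1}=(1-2\alpha_k)\sigma_k$. We show by induction that
\[
\sigma(\hD_k)\ge\sigma_k,\qquad \nr{G_k}\le\alpha_k\sigma_k,\qquad \nc{\Delta_k}\le\alpha_k .
\]
Assume this for $k$. By \eqref{eq:seppert}, $\sigma(\hD_{k+1})\ge\sigma_{k+1}\ge\frac34\sigma_k$. So the step is defined, and $\nc{E_k}\le\frac43\alpha_k\le\frac16$. Proposition~\ref{prop:update} gives
\begin{align*}
\nr{G_{k+1}}&\le\bigl(1+\tfrac18+\tfrac16\bigr)\bigl(\tfrac83+1+\tfrac16\bigr)\alpha_k^2\sigma_k\le5\alpha_k^2\sigma_k\le\alpha_{k+1}\sigma_{k+1},\\
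\nc{\Delta_{k+1}}&\le\bigl(\tfrac{16}9+\tfrac73\cdot\tfrac76\bigr)\alpha_k^2\le\alpha_{k+1},
\end{align*}
which completes the induction.

Next, $\sum_{j\ge k}\alpha_j\le\alpha_k\sum_{i\ge0}(7/8)^{2^i-1}\le3.1\alpha_k$. Thus $\hD_k$ has a limit $\Lambda$, and $\nr{\hD_k-\Lambda}\le3.1\alpha_k$. Both $I+E_j$ and its inverse are within $1.6\alpha_j$ of $I$ in $\nc\cdot$, and $\hV_0$ is invertible because $\nc{\Delta_0}<1$. Hence $\hV_k$ has an invertible limit $V$, and
\[
\max\{\nc{V^{-1}\hV_k-I},\nc{\hV_k^{-1}V-I}\}\le e^{5\alpha_k}-1\le7\alpha_k .
\]
Finally, $\Delta_k\to0$ gives $\hW_k^{\HH}\to V^{-1}$, and then $G_k\to0$ gives $AV=V\Lambda$.
\end{proof}

\subsection{Componentwise operations in the spectral norm}

We use the Fourier method of Bhatia, Davis and McIntosh \cite{bdm}. Let $\mathcal A$ be the algebra of functions
\[
\psi(z)=\int_{\mathbb R^2}u(\xi)\,e^{\ii(\xi_1\operatorname{Re}z+\xi_2\operatorname{Im}z)}\,d\xi,\qquad \|\psi\|_{\mathcal A}:=\|u\|_{L^1}<\infty .
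\]
For $B=\diag(b_i)$, put $\psi_B(X):=[\psi(b_j-b_i)x_{ij}]$. This is an integral, with weight $u$, of diagonal unitary conjugates of $X$. Therefore
\begin{equation}\label{eq:mult}
\|\psi_B(X)\|_2\le\|\psi\|_{\mathcal A}\|X\|_2 .
\end{equation}
Bhatia, Davis and Koosis \cite{bdk} proved that there is $f\in\mathcal A$ with $f(z)=1/z$ for $|z|\ge1$ and $\|f\|_{\mathcal A}<2.91$. Replacing $f$ by its odd part, we may assume that $f(0)=0$.

Fix a smooth $\phi:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Put $\chi:=f-\phi f$. Then $\phi,\chi\in\mathcal A$, $\chi(0)=0$, and
\begin{equation}\label{eq:split}
\phi(z)+z\chi(z)=1\qquad(z\in\mathbb C).
\end{equation}
The next statement is a form of the norm localization used for band-dominated operators; compare \cite{ls}.

\begin{proposition}[Localization of the spectral norm]\label{prop:local}
\emph{Setup.} Put $\rho:=24\|\chi\|_{\mathcal A}$ and $C_0:=18\|\phi\|_{\mathcal A}$. Let $D=\diag(d_i)$, and let $Q_i$ be the coordinate projection onto $\{l:|d_l-d_i|\le\rho\}$.

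\emph{Claim.} If $\|XD-DX\|_2\le2\|X\|_2$, then $\|X\|_2\le C_0\max_i\|Q_iXQ_i\|_2$.
\end{proposition}

\begin{proof}
Let $L=\rho/6$. By \eqref{eq:split},
\[
X=\phi_{D/L}(X)+L^{-1}\chi_{D/L}(XD-DX).
\]
By \eqref{eq:mult}, the second term has norm at most $\|X\|_2/2$. Tile the plane by half-open squares of side $2L$, and group the indices $l$ by the tile containing $d_l$. The first term couples only equal or neighboring tiles. It is thus a sum of nine matrices, one for each offset between tiles, each with at most one nonzero tile block in every tile row and tile column. The norm of such a matrix is the largest norm of its tile blocks. Two neighboring tiles together have diameter less than $6L$, so each tile block is a submatrix of some $\phi_{D/L}(Q_iXQ_i)$. The first term therefore has norm at most $9\|\phi\|_{\mathcal A}\max_i\|Q_iXQ_i\|_2$.
\end{proof}

\subsection{Explicit regions and their limits}

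\begin{theorem}[Attraction regions of the unmodified $W$-method]\label{thm:plain}
\emph{Setup.} Take an input triple. Let $c=3$ in the simple case and $c=6$ otherwise. Let $\alpha$ be any one of
\[
\max\Bigl\{\frac{c\|G\|_2}\gamma,\|\Delta\|_2\Bigr\},\qquad
\max\Bigl\{\frac{\|G\|_F}\gamma,\|\Delta\|_2\Bigr\},\qquad
\max\Bigl\{\frac{\|G\|_\infty}\gamma,\|\Delta\|_\infty\Bigr\}.
\]

\emph{Claim.} If $\alpha\le1/8$, the $W$-method converges to a decomposition of $A$, and $\err(T_k)\le(7\alpha)^{2^k}$ in the pair of norms that defines $\alpha$.
\end{theorem}

\begin{proof}
All three pairs are admissible, so by Proposition~\ref{prop:criterion} it suffices to show $\sigma(\hD)\ge1$. Let $\Pi E=0$ and $E\hD-\hD E=Z-\Pi Z$. Then $|e_{ij}|\le|z_{ij}|/\gamma$, which settles the last two pairs. For the first, $E=\gamma^{-1}f_{\hD/\gamma}(Z-\Pi Z)$ and $\|Z-\Pi Z\|_2\le2\|Z\|_2$. In the simple case even $E=\gamma^{-1}f_{\hD/\gamma}(Z)$, since $f(0)=0$. Now apply \eqref{eq:mult}.
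\end{proof}

\begin{proposition}[Upper bounds for the radius]\label{prop:limits}
\emph{Setup.} Consider input triples with $\hV=\hW=I$, so that $\Delta=0$ and $A=\hD+Y$.

\emph{Claims.}
\begin{enumerate}
\item For every such triple there is a rank-one $Y$ with $\|Y\|_2=\gamma/2$ for which $A$ is not diagonalizable and has no matched decomposition.
\item In the simple case there are $n$, $\hD$ and $Y$ with $\|Y\|_2<0.42\gamma$ for which the $W$-method does not converge to a decomposition.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Choose $i,j$ in different clusters with $|d_i-d_j|=\gamma$. Let $Y$ vanish outside these two coordinates, and on them let
\[
Y=\frac{d_j-d_i}4\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad\text{so that}\qquad
A=\frac{d_i+d_j}2I+\frac{d_i-d_j}4\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\]
The last matrix is nonzero and nilpotent, so $(d_i+d_j)/2$ is a defective eigenvalue. It lies in no $\Omega_J$, because every $d_l$ has distance at least $\gamma$ from $d_i$ or from $d_j$.

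2. On $[-\pi,\pi]^2$ let $u(\xi)=|\xi|-\beta$, where
\[
\beta=\tfrac\pi3\bigl(\sqrt2+\log(1+\sqrt2)\bigr)>2.4
\]
is the mean of $|\xi|$. The periodic extension of $u$ is real and Lipschitz, and $|\nabla u|=1$ almost everywhere. Let $u_a$, $a\in\mathbb Z^2$, be its Fourier coefficients. Index the coordinates by $a\in\{1,\dots,m\}^2$ and put $d_a=a_1+\ii a_2$, so that $\gamma=1$.

The matrix $E_m=[u_{b-a}]_{a,b}$ is Hermitian and has zero diagonal. It is a finite section of the operator of multiplication by $u$. Its least eigenvalue $-\mu_m$ tends to $\min u=-\beta$, since trigonometric polynomials are dense in $L^2$ and a common shift of their frequencies does not change the quadratic form. The matrix $E_m\hD-\hD E_m$ is the corresponding section for the function $-\ii(\partial_1u+\ii\,\partial_2u)$, which has modulus $1$. So its norm is at most $1$.

Choose $m$ with $\mu_m>2.4$ and put $Y=(E_m\hD-\hD E_m)/\mu_m$. Then $\|Y\|_2<0.42$ and $\Pi Y=0$. The first step computes $E=E_m/\mu_m$, so $\hV_1=I+E$ is singular. Every later $\hV_k$ that is defined is a right multiple of $\hV_1$, and no limit can be invertible.
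\end{proof}

\section{Optimal radius for simple eigenvalues}\label{sec:simple}

\subsection{The $W$-method with continuation}

The input pair $(\hV,\hD)$ is an exact decomposition of $A-R\hV^{-1}$. Algorithm~\ref{alg:cont} replaces $R\hV^{-1}$ by the computable matrix $H=R\hW^{\HH}$ and removes this term gradually. Once $\theta=0$, it is the unmodified $W$-method. Following eigenpairs along a path by Newton steps is a well-known technique; see \cite{abbcs}. The task here is to follow all of them at once, without inversion, in a number of steps independent of $n$.

\begin{algorithm}[ht]
\caption{The $W$-method with continuation}\label{alg:cont}
\begin{algorithmic}[1]
\Require $A$, an input triple, and numbers $\tau\in(0,1]$, $\delta\in[0,1)$ with $\|Y\|_2\le(1-\tau)\gamma/2$ and $\|\Delta\|_2\le\delta$; parameters $p\ge1$ and $h>0$
\While{$\delta>3^{-p}h$}
\State $\hW^{\HH}\gets(2I-\hW^{\HH}\hV)\hW^{\HH}$ and $\delta\gets\delta^2$
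\EndWhile
\State $H\gets(A\hV-\hV\hD)\hW^{\HH}$, $\ \theta_0\gets1$, $\ T_0\gets(\hV,\hW,\hD)$
\For{$k=0,1,2,\dots$}
\State $t_k\gets(\theta_k+\tau)/3$ and $\theta_{k+1}\gets\max\{0,\theta_k-ht_k^p\}$
\State $T_{k+1}\gets$ one $W$-step from $T_k$ for the matrix $A-\theta_{k+1}H$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 2 is the Newton--Schulz iteration. It replaces $\Delta$ by $-\Delta^2$ and leaves $Y$ unchanged. So the biorthogonality error $\Delta_0$ of $T_0$ satisfies $\|\Delta_0\|_2\le3^{-p}h$.

Let $K$ be the first index with $\theta_K=0$, and suppose $h\le1$. We have $t_0\le2/3$, $t_k\ge\tau/3$, and $t_{k+1}=t_k(1-ht_k^{p-1}/3)$ for $k+1<K$. When $p=5$, the recurrence gives $t_{k+1}^{-4}\ge t_k^{-4}+4h/3$. Consequently
\begin{equation}\label{eq:K}
K\le1+\frac3h\log\frac2\tau\quad(p=1),\qquad K\le1+\frac3{4h}\Bigl(\frac3\tau\Bigr)^4\quad(p=5).
\end{equation}

\paragraph{Normalization.}
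Let $X$ be the input value of $\hV$. Replace $A$ by $(2/\gamma)X^{-1}AX$, and replace every $(\hV,\hW^{\HH},\hD)$ by $(X^{-1}\hV,\hW^{\HH}X,(2/\gamma)\hD)$. This substitution commutes with both algorithms and preserves $\err_2$. In the propositions of this section and the next we may therefore assume that the input satisfies
\begin{equation}\label{eq:normal}
\hV=I,\qquad\gamma=2,\qquad A=D+Y,\qquad D=\diag(d_i),\qquad\|Y\|_2\le1-\tau .
\end{equation}
Then $H=Y(I+\Delta_0)$, and each $\Omega_J$ is a union of open unit discs.

\subsection{Tracking in moving norms}

The partition is still arbitrary. A \emph{frame} $(V,\Lambda,t)$ consists of a number $t\in(0,1]$ and a matched decomposition $(V,\Lambda)$ of a matrix $M$ with $\|M-D\|_2\le1-t$. A \emph{norm system of order $p$ with constant $C\ge1$} assigns to each frame an admissible pair with the following properties.
\begin{enumerate}
\item[(N1)] $\sigma(\Lambda)\ge2$.
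\item[(N2)] $\nr{V^{-1}ZV}\le Ct^{-p}\|Z\|_2$ for all $Z$.
\item[(N3)] Let $(V',\Lambda',t')$ be a frame with $t/2\le t'\le t$, $\nc{V^{-1}V'-I}\le1/C$ and $\nr{\Lambda'-\Lambda}\le1/C$. Then each of its two norms lies between $1/C$ and $C$ times the corresponding norm of $(V,\Lambda,t)$.
\item[(N4)] For the frames $(I,D,t)$, we have $\nc\cdot=\|\cdot\|_2\le\nr\cdot$.
\end{enumerate}

\begin{proposition}[Tracking]\label{prop:track}
\emph{Setup.} Suppose that a norm system of order $p\ge1$ with constant $C$ exists. Put $\eta=1/(441C)$, and run Algorithm~\ref{alg:cont} with $h=\eta/(3C)$. Let $K_*=K+\lceil\log_2(1+K\log_2C)\rceil$.

\emph{Claim.} All steps are defined. The triples converge to a matched decomposition of $A$, and $\err_2(T_{K_*+j})\le2^{-2^j}$ for all $j\ge0$.
\end{proposition}

\begin{proof}
Put $M_0=D$ and, for $k\ge1$,
\[
M_k=A-\theta_kH=D+Y\bigl((1-\theta_k)I-\theta_k\Delta_0\bigr).
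\]
We have $\|\Delta_0\|_2\le ht_0^p\le1/2$, $\|H\|_2\le2$ and $M_0=A-H+Y\Delta_0$. Hence, for all $k\ge0$,
\begin{equation}\label{eq:path}
\|M_k-D\|_2\le(1-\tau)(1-\theta_k/2)\le1-t_k,\qquad \|M_{k+1}-M_k\|_2\le3ht_k^p .
\end{equation}
Also $t_k/2\le t_{k+1}\le t_k$. We prove the following statement by induction.
\begin{quote}
The $W$-method for $M_k$, started at $T_k$, converges to a matched decomposition $(V_k,\Lambda_k)$ of $M_k$. Relative to it, $\err(T_k)\le\eta$ in the norms of the frame $(V_k,\Lambda_k,t_k)$.
\end{quote}
For $k=0$ the residual is zero, so the $W$-method only replaces $\Delta$ by $-\Delta^2$ at each step. The limit is $(I,D)$, and the error is $\|\Delta_0\|_2\le\eta$ by (N4).

Assume the statement for $k$. Write $T_k=(\hV,\hW,\hD)$ and use the norms of the $k$th frame. By (N1) and \eqref{eq:seppert}, $\sigma(\hD)\ge2-2\eta\ge1$. Let $Z=M_{k+1}-M_k$. By (N2) and \eqref{eq:path}, $\nr{V_k^{-1}ZV_k}\le\eta$. If $G$ is the driving matrix of $T_k$ for $M_k$, then its driving matrix for $M_k+\nu Z$ is
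\[
G+\nu\,(I+\Delta)(\hV^{-1}V_k)(V_k^{-1}ZV_k)(V_k^{-1}\hV).
\]
For $0\le\nu\le1$, this has norm at most $\eta+(1+\eta)^3\eta\le3\eta$. Proposition~\ref{prop:criterion} applies with $\alpha=3\eta$ and yields a limit decomposition $(V(\nu),\Lambda(\nu))$ of $M_k+\nu Z$.

Each iterate is continuous in $\nu$, and the convergence is uniform in $\nu$. So $\Lambda(\nu)$ is continuous, with $\Lambda(0)=\Lambda_k$. By \eqref{eq:path} and convexity, $\|M_k+\nu Z-D\|_2<1$. The eigenvalues therefore remain in the union of the disjoint open sets $\Omega_J$, and those of each block cannot leave their own set. Hence $(V_{k+1},\Lambda_{k+1}):=(V(1),\Lambda(1))$ is matched.

The triple $T_{k+1}$ is the first iterate for $\nu=1$, so the $W$-method started there has the same limit. Relative to this limit, and still in the old norms, Proposition~\ref{prop:criterion} gives $\err(T_k)\le21\eta$ and $\err(T_{k+1})\le441\eta^2$. The first bound and the induction hypothesis imply
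\[
\nc{V_k^{-1}V_{k+1}-I}\le22\eta+21\eta^2\le1/C,\qquad\nr{\Lambda_{k+1}-\Lambda_k}\le22\eta\le1/C .
\]
Thus (N3) applies. In the new norms, $\err(T_{k+1})\le441C\eta^2=\eta$, which completes the induction.

For $k\ge K$ we have $M_k=A$. Proposition~\ref{prop:criterion} gives $\err(T_{K+l})\le(7\eta)^{2^l}\le2^{-2^l}$ in the norms of the $K$th frame. Using (N3) $K$ times and then (N4), we obtain $\err_2(T_{K+l})\le C^K2^{-2^l}$. For $l=K_*-K+j$ this is at most $2^{-2^j}$.
\end{proof}

\subsection{Norms adapted to simple eigenvalues}

We now assume the simple case. For a frame $(V,\Lambda,t)$ with $\Lambda=\diag(\lambda_j)$, put
\[
s_j:=1-|\lambda_j-d_j|\in(0,1],\qquad S:=\diag(s_j).
\]
Write $V=UN$, where $U$ has columns of unit length and $N$ is positive and diagonal. The triangle inequality gives
\begin{equation}\label{eq:gap}
|\lambda_i-\lambda_j|\ge s_i+s_j\qquad(i\ne j).
\end{equation}
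The key observation is that the condition number of $\lambda_j$ is at most $2s_j/t$. Its factor $s_j$ cancels the small denominators allowed by \eqref{eq:gap}, and only one power of $1/t$ remains.

\begin{proposition}[Weighted bounds for the eigenvector matrix]\label{prop:vectors}
\emph{Setup.} Take a frame in the simple case, and put $C_1:=C_0(\rho+1)$.

\emph{Claim.} $\|U\|_2\le C_1$ and $\|S^{-1}U^{-1}\|_2\le2C_1/t$.
\end{proposition}

\begin{proof}
From $MU=U\Lambda$ we get
\[
UD-DU=(M-D)U-U(\Lambda-D),
\]
which has norm at most $2\|U\|_2$. The unit discs about the $d_l$ are disjoint, so comparing areas gives $\operatorname{rank}Q_i\le(\rho+1)^2$. Thus $\|Q_iUQ_i\|_2\le\|UQ_i\|_F\le\rho+1$, and Proposition~\ref{prop:local} gives $\|U\|_2\le C_1$.

Let $\kappa_j$ be the length of row $j$ of $U^{-1}$. The columns of $U^{-\HH}\diag(\kappa_j)^{-1}$ are unit eigenvectors of $M^{\HH}$. The same argument, applied to $M^{\HH}$ and $D^{\HH}$, gives $\|\diag(\kappa_j)^{-1}U^{-1}\|_2\le C_1$. It remains to prove $\kappa_j\le2s_j/t$.

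Choose a rank-one $Z$ with $\|Z\|_2=1$ and $(U^{-1}ZU)_{jj}=\kappa_j$. For complex $|\zeta|<1$ we have $\|M+\zeta tZ-D\|_2<1$. By continuity, $M+\zeta tZ$ has exactly one eigenvalue $\lambda_j(\zeta)$, counted with multiplicity, in the unit disc about $d_j$. Hence $\zeta\mapsto\lambda_j(\zeta)-d_j$ is a holomorphic map of the unit disc into itself. Its derivative at $0$ is $t(U^{-1}ZU)_{jj}=t\kappa_j$. The Schwarz--Pick lemma gives
\[
t\kappa_j\le1-|\lambda_j-d_j|^2\le2s_j .\qedhere
\]
\end{proof}

\begin{proposition}[A norm system of order one]\label{prop:order1}
\emph{Setup.} In the simple case put $C_2:=25+\|\chi\|_{\mathcal A}$. For each frame write $X^\sharp:=NXN^{-1}$, and define
\[
\nc X:=\max\{\|X^\sharp\|_2,\|S^{-1}X^\sharp S\|_2\},\qquad\nr X:=2C_2\|S^{-1}X^\sharp\|_2 .
\]

\emph{Claim.} This is a norm system of order $1$ with an absolute constant.
\end{proposition}

\begin{proof}
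The norm $\nc\cdot$ is submultiplicative. The other admissibility conditions follow from
\[
S^{-1}(XZ)^\sharp=(S^{-1}X^\sharp S)(S^{-1}Z^\sharp),\qquad S^{-1}(ZX)^\sharp=(S^{-1}Z^\sharp)X^\sharp,
\]
and from the fact that $\Pi$ commutes with diagonal scalings. We take $C=\max\{9,\,2C_1,\,4C_1^2C_2\}$.

(N1) Let $\Pi E=0$ and $E\Lambda-\Lambda E=Z-\Pi Z$. Put $F=S^{-1}Z^\sharp$. Define $B$ by $B_{ii}=0$ and $B_{ij}=F_{ij}/(\lambda_j-\lambda_i)$ for $i\ne j$. Then $E^\sharp=SB$ and $S^{-1}E^\sharp S=BS$. By \eqref{eq:split} and $\chi(0)=0$,
\[
B=\phi_\Lambda(B)+\chi_\Lambda(F).
\]
By \eqref{eq:gap}, all entries of $S\phi_\Lambda(B)$ and $\phi_\Lambda(B)S$ have modulus at most $\|F\|_2$. They vanish unless $|d_i-d_j|<4$. By comparison of areas, this leaves at most $25$ nonzero entries in each row and column, so both matrices have norm at most $25\|F\|_2$. Together with \eqref{eq:mult} and $\|S\|_2\le1$, this gives $\nc E\le C_2\|F\|_2=\nr Z/2$.

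(N2) Since $(V^{-1}ZV)^\sharp=U^{-1}ZU$, Proposition~\ref{prop:vectors} gives $\nr{V^{-1}ZV}\le4C_1^2C_2\|Z\|_2/t$.

(N3) Let $X=V^{-1}V'-I$. Then $V'N^{-1}=U+UX^\sharp$ and $\|UX^\sharp\|_2\le1/2$. So the diagonal entries of $N'N^{-1}$ lie in $[\frac12,\frac32]$. The same holds for $S'S^{-1}$, because $|\lambda_j'-\lambda_j|\le s_j\nr{\Lambda'-\Lambda}\le s_j/2$. Corresponding norms therefore differ by a factor of at most $9$.

(N4) For these frames, $N=S=I$.
\end{proof}

\subsection{Convergence up to the optimal radius}

\begin{theorem}[Optimal attraction radius in the simple-eigenvalue case]\label{thm:main}
\emph{Setup.} Let $A,\hV,\hW\in\mathbb C^{n\times n}$, and let $\hD=\diag(d_i)$ with $\gamma=\min_{i\ne j}|d_i-d_j|>0$. Let $\tau\in(0,1]$ and $\delta\in[0,1)$ satisfy
\begin{equation}\label{eq:hyp}
\|\hW^{\HH}\hV-I\|_2\le\delta,\qquad\|\hV^{-1}A\hV-\hD\|_2\le(1-\tau)\frac\gamma2 .
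\end{equation}

\emph{Claims.} There is an absolute constant $h>0$ for which Algorithm~\ref{alg:cont} with $p=1$ has the following properties.
\begin{enumerate}
\item All steps are defined, and the iterates $(\hV,\hW^{\HH},\hD)$ converge to $(V,V^{-1},\Lambda)$, where $A=V\Lambda V^{-1}$, $\Lambda=\diag(\lambda_j)$ and $|\lambda_j-d_j|<\gamma/2$.
\item There is $K_*=\mathcal O(\log\frac2\tau)$ such that $\err_2(T_{K_*+j})\le2^{-2^j}$ for all $j\ge0$.
\item For $0<\varepsilon\le1/2$, the bound $\err_2\le\varepsilon$ is reached after at most
\[
5\log_2\log_2\frac1\varepsilon+\mathcal O\Bigl(\log\frac2\tau+\log\frac2{1-\delta}\Bigr)
\]
matrix multiplications, each accompanied by $\mathcal O(n^2)$ further operations.
\end{enumerate}

\emph{Interpretation.} Every input with $\|Y\|_2<\gamma/2$ and $\|\Delta\|_2<1$ can be refined. By Proposition~\ref{prop:limits}, no algorithm can diagonalize all inputs with $\|Y\|_2\le\gamma/2$, whatever $\hD$ is. The example there has rank one, so $\gamma/2$ is also the optimal radius in the Frobenius norm.
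\end{theorem}

\begin{proof}
Normalize as in \eqref{eq:normal}. Propositions~\ref{prop:order1} and~\ref{prop:track}, together with \eqref{eq:K}, give items 1 and 2. Since $\delta^{2^m}\le e^{-2^m(1-\delta)}$, the first loop runs $\mathcal O(\log\frac2{1-\delta})$ times. Each pass costs two products, and so does forming $H$. A $W$-step costs five products: one each for $R$, $\Delta$ and $G$, and two in line~4. Item 3 now follows from item 2.
\end{proof}

\section{Optimal radius for clustered eigenvalues}\label{sec:cluster}

Let the partition be arbitrary again, and assume \eqref{eq:normal}. Individual eigenvectors can no longer be controlled, so we estimate spectral projections. For a self-adjoint operator with spectrum in separated intervals, Motovilov and Shkalikov \cite{ms} proved that perturbations smaller than half the separation leave the spectral subspaces an unconditional basis. Their proof integrates $\|(z-D)^{-1}x\|_2^2$ over the contours. For a spectrum spread over the plane this integral can grow with $n$. We avoid that growth by localizing first.

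\begin{proposition}[Uniform bound for spectral projections]\label{prop:riesz}
\emph{Setup.} Let $0<t\le1$ and $\|M-D\|_2\le1-t$. Let $\Omega$ be any union of sets $\Omega_J$, and let $P$ be the spectral projection of $M$ for its eigenvalues in $\Omega$.

\emph{Claim.} $\|P\|_2\le C_3/t$ with an absolute constant $C_3$.
\end{proposition}

\begin{proof}
The boundary $\partial\Omega$ consists of finitely many circular arcs, and its points satisfy $|z-d_l|\ge1$ for every $l$. With the positive orientation,
\[
P=\frac1{2\pi\ii}\oint_{\partial\Omega}(z-M)^{-1}dz .
\]
Since $(z-M)^{-1}=\bigl(I-(z-D)^{-1}(M-D)\bigr)^{-1}(z-D)^{-1}$, we have
\begin{equation}\label{eq:res}
\|(z-M)^{-1}w\|_2\le t^{-1}\|(z-D)^{-1}w\|_2\qquad(z\in\partial\Omega,\ w\in\mathbb C^n).
\end{equation}

We first bound the length of $\partial\Omega$ inside a unit square. Join each boundary arc in the square to the center of its circle. This center is a nearest point among the $d_l$ for every point of the arc, so the resulting sector lies in its Voronoi cell. The sectors therefore have disjoint interiors. Each has area equal to half the length of its arc, and all lie in a square of side $3$. The length is thus at most $18$. Summing over a grid of unit squares gives an absolute constant $c_0$ with
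\[
\int_{\partial\Omega}\frac{|dz|}{|z-d_l|^3}\le c_0\qquad\text{for all }l .
\]
By H\"older's inequality, also $\int_{\partial\Omega}|z-d_i|^{-1}|z-d_l|^{-2}|dz|\le c_0$ for all $i,l$.

Fix $i$ and put $B=M-d_iI$. Let $x,y$ be unit vectors in the range of $Q_i$, and put $w=Bx$. Then $\|w\|_2$ and $\|B^{\HH}y\|_2$ are at most $\rho+1$. Use the identity
\[
(z-M)^{-1}=\frac I{z-d_i}+\frac B{(z-d_i)^2}+\frac{B(z-M)^{-1}B}{(z-d_i)^2}.
\]
The first term contributes at most $1$ to $|y^{\HH}Px|$, and the second integrates to zero. For the third, the Cauchy--Schwarz inequality gives
\[
\int_{\partial\Omega}\frac{\|(z-D)^{-1}w\|_2}{|z-d_i|^2}|dz|
\le c_0^{1/2}\Bigl(\sum_l|w_l|^2\int_{\partial\Omega}\frac{|dz|}{|z-d_i|\,|z-d_l|^2}\Bigr)^{1/2}\le c_0\|w\|_2 .
\]
With \eqref{eq:res}, we conclude that
\[
\|Q_iPQ_i\|_2\le1+\frac{c_0(\rho+1)^2}{2\pi t}.
\]
Finally, $PD-DP=(M-D)P-P(M-D)$ has norm at most $2\|P\|_2$. Proposition~\ref{prop:local} completes the proof.
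\end{proof}

The next construction uses averaging over signs, a standard device for unconditional decompositions.

\begin{proposition}[A norm system of order five]\label{prop:order5}
\emph{Setup.} Put $C_4:=2C_3+1$. For each frame define
\[
\nc X:=\max_\Sigma\|V\Sigma X\Sigma V^{-1}\|_2,\qquad\nr X:=8C_4^2t^{-3}\nc X,
\]
where $\Sigma$ ranges over the sign matrices.

\emph{Claim.} This is a norm system of order $5$ with an absolute constant.
\end{proposition}

\begin{proof}
The norm $\nc\cdot$ is submultiplicative and invariant under $X\mapsto\Sigma X\Sigma$. Hence the pair is admissible. We take $C=\max\{24,8C_4^4\}$.

For a sign matrix $\Sigma$, let $\Omega$ be the union of the $\Omega_J$ on whose clusters $\Sigma=1$. Put $\Phi_\Sigma(M):=2P-I$, with $P$ as in Proposition~\ref{prop:riesz}. This function is holomorphic on $\|M-D\|_2<1$, and its norm is at most $C_4/t$ on $\|M-D\|_2\le1-t$. For the matrix $M$ of a frame, $\Phi_\Sigma(M)=V\Sigma V^{-1}$.

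(N1) Let $\Pi E=0$ and $E\Lambda-\Lambda E=F-\Pi F$, and put $Z=VFV^{-1}$. Let $\dot\Phi_\Sigma$ be the derivative of $\Phi_\Sigma(M+\zeta Z)$ at $\zeta=0$. Cauchy's estimate on the circle $|\zeta|\,\|Z\|_2=t/2$ gives $\|\dot\Phi_\Sigma\|_2\le4C_4t^{-2}\|Z\|_2$. On the other hand, since $F=\Pi F+(z-\Lambda)E-E(z-\Lambda)$,
\[
V^{-1}\dot\Phi_\Sigma V=\frac1{\pi\ii}\oint_{\partial\Omega}\bigl\{(z-\Lambda)^{-1}(\Pi F)(z-\Lambda)^{-1}+E(z-\Lambda)^{-1}-(z-\Lambda)^{-1}E\bigr\}\,dz .
\]
Each block of the first term decays like $|z|^{-2}$ and has either all or none of its poles in $\Omega$. That term therefore integrates to zero, and the other two give $E\Sigma-\Sigma E$. It follows that
\[
\dot\Phi_\Sigma\,\Phi_\Sigma(M)=V(E-\Sigma E\Sigma)V^{-1}.
\]
Averaging over $\Sigma$ and using $\Pi E=0$, we obtain
\[
\|VEV^{-1}\|_2\le4C_4^2t^{-3}\|VFV^{-1}\|_2 .
\]
Every pair $(\Sigma E\Sigma,\Sigma F\Sigma)$ satisfies the same equation as $(E,F)$. Applying the last bound to these pairs gives $\nc E\le\nr F/2$.

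(N2) We have $\nc{V^{-1}ZV}=\max_\Sigma\|\Phi_\Sigma(M)Z\Phi_\Sigma(M)\|_2\le C_4^2t^{-2}\|Z\|_2$.

(N3) Write $V'=(I+X)V$. Then $\|X\|_2\le\nc{V^{-1}V'-I}\le1/2$, so $I+X$ has condition number at most $3$. The correction norms differ by a factor of at most $3$. Since $t/2\le t'\le t$, the residual norms differ by a factor of at most $24$.

(N4) Sign matrices are unitary, and $8C_4^2t^{-3}\ge1$.
\end{proof}

\begin{theorem}[Optimal attraction radius for clusters]\label{thm:cluster}
\emph{Setup.} Take any $A\in\mathbb C^{n\times n}$ and an input triple for an arbitrary partition, with intercluster distance $\gamma$. Assume \eqref{eq:hyp} with $\tau\in(0,1]$ and $\delta\in[0,1)$.

\emph{Claims.} There is an absolute constant $h>0$ for which Algorithm~\ref{alg:cont} with $p=5$ has the following properties.
\begin{enumerate}
\item The first loop runs $\mathcal O(\log\frac2{1-\delta})$ times, all $W$-steps are defined, and the triples converge to a matched decomposition of $A$.
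\item There is $K_*=\mathcal O(\tau^{-4})$ such that $\err_2(T_{K_*+j})\le2^{-2^j}$ for all $j\ge0$.
\end{enumerate}

\emph{Interpretation.} The number of steps does not depend on the number, size or diameter of the clusters, or on the gaps inside them. The matrix $A$ need not be diagonalizable. By Proposition~\ref{prop:limits}, a matched decomposition may fail to exist when $\tau=0$.
\end{theorem}

\begin{proof}
Normalize as in \eqref{eq:normal}, and combine Propositions~\ref{prop:order5} and~\ref{prop:track} with \eqref{eq:K}. The first loop is counted as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
If $\Delta=0$, the blocks of $\widetilde D$ are the projected matrices $\hW_J^{\HH}A\hV_J$ of \cite[Section~4]{terao}. If they are diagonalizable, line~3 of Algorithm~\ref{alg:step} becomes, in their eigenbases, the componentwise formula with the intracluster entries set to zero. The block step is thus a basis-independent form of the stabilization proposed there. It remains defined when a projected matrix is defective.
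\end{remark}

\section{Computational realization}\label{sec:impl}

The hypotheses can be checked without an inverse. Theorem~\ref{thm:plain} involves only $G$ and $\Delta$, which a $W$-step computes anyway. For Algorithm~\ref{alg:cont}, a value of $\tau$ can be obtained from
\[
\|Y\|_2\le\frac{\|G\|_2}{1-\|\Delta\|_2}.
\]
The right side tends to $\|Y\|_2$ under the Newton--Schulz iteration. The frames and their norms occur only in the proofs and are never computed.

For clusters of size at most $b$, line~3 of Algorithm~\ref{alg:step} splits into one Sylvester equation for each ordered pair of distinct clusters. Given Schur forms of the diagonal blocks, the Bartels--Stewart method \cite{bs} solves all of them in $\mathcal O(n^2b)$ operations. If $A$ is diagonalizable, so is each block of the limit $\Lambda$, and diagonalizing these blocks gives a full eigendecomposition.

\section{Conclusion}\label{sec:conclusion}

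For simple eigenvalues and biorthogonal input, the largest spectral-norm radius valid for the unmodified $W$-method in all dimensions lies between $\gamma/24$ and $0.42\gamma$. With continuation the radius is $\gamma/2$, which is optimal, and the extra cost is logarithmic in the inverse relative distance to that threshold. The same radius is attained for block diagonalization with arbitrary clusters.

All results concern exact arithmetic, and no numerical experiments are reported. The values of $h$ produced by the proofs are absolute but very small, so a practical implementation would need an adaptive step size. We do not claim that the step counts are optimal. In particular, we do not know whether the factor $\tau^{-4}$ for clusters can be replaced by a logarithm.

\end{document}
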